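# On the critical step size of a Mehrotra-type interior point algorithm for $P_*(\kappa)$ linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The safeguarded Mehrotra-type algorithm of Zhou, Zhang and Huang works in the neighborhood $N_\infty^-(\gamma)$ and imposes an upper bound on the corrector step size $\alpha$. This paper studies how large such a bound can be. Let the bound be $\alpha\sigma\le c\sqrt\gamma$, where $\sigma$ is the centering parameter. For every $c>2$ and all sufficiently small $\gamma$, there are a strictly convex quadratic program and a starting point for which the duality gap grows geometrically. For $1\le c\le1.98$ and sufficiently small $\gamma<1/(4\kappa+5)$, the algorithm stops after $O((1+\kappa)^2\gamma^{-1}n\log\frac{(x^0)^Ts^0}{\varepsilon})$ iterations. If the constant $0.3$ in its predictor test is raised to $0.35$, this holds for all $1\le c<2$. The constant 2 is also critical for the long-step method with fixed $\sigma$. The published step size bound is too large: the published complexity theorem fails for $\kappa=0$ and every $\gamma\le10^{-6}$, and for sufficiently small $\gamma$ it fails on an open set of problems and starting points.

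**MSC:** 90C51; 90C33

**Keywords:** Interior point algorithm; Linear complementarity problem; Mehrotra-type algorithm; Step size; Divergence

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $x,s\in\mathbb R^n$ with

$$s=Mx+q,\qquad x^Ts=0,\qquad x,s\ge0.\tag{1}$$

If $M$ is symmetric positive definite, then (1) is the optimality system of the strictly convex quadratic program $\min\{\frac12x^TMx+q^Tx\mid x\ge0\}$.

Kojima et al. [1] developed interior point algorithms for (1) when $M$ is a $P_*(\kappa)$ matrix. The classical bound is $O((1+\kappa)\sqrt n)$ iterations for each halving of the gap $x^Ts$. Ma et al. [2] recently obtained $O(n^{9/8}\sqrt{1+\kappa})$.

Implementations usually follow Mehrotra's predictor–corrector scheme [3], whose theory is less complete. For linear programming, Cartis [4] showed that a related method can fail because the corrector dominates the search direction. Salahi et al. [5] found that a feasible Mehrotra-type algorithm can take very short steps, and they introduced a safeguard that makes it polynomial. Nocedal et al. [6] observed numerically that the corrector can increase complementarity. Liu et al. [7] treated sufficient LCPs with a different centering rule. Zhou et al. [8] carried the safeguard over to $P_*(\kappa)$ LCPs and stated an $O((1+\kappa)^2n\log\frac{(x^0)^Ts^0}{\varepsilon})$ bound, suppressing the dependence on $\gamma$.

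In linear programming the gap decreases linearly along the search direction, so the longest step in the neighborhood is safe. For an LCP the gap is quadratic in the step size. For this reason the algorithm of [8] truncates its steps at an explicit upper bound.

This paper determines how far such a bound can be relaxed. The quantity that matters is $\alpha\sigma/\sqrt\gamma$.

- If it may exceed 2 by a fixed amount, then for all small $\gamma$ the algorithm can diverge on a strictly convex quadratic program with a strictly complementary solution (Theorem 9).
- If it is capped at $c\in[1,1.98]$, then for small $\gamma$ the order in $n$ and $\kappa$ stated in [8] is valid. After a small change in the predictor test, every $c\in[1,2)$ is allowed (Corollary 5).
- The same constant 2 is critical for the long-step method with any fixed $\sigma\in(0,1)$ (Theorems 6 and 9).

The usual estimate guarantees a decrease of the gap only when $\alpha\sigma^2=O(\gamma)$. The convergence proofs therefore use a different potential function.

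The bound of [8] lies above the threshold for small $\gamma$. Theorems 10 and 11 give counterexamples to its complexity result [8, Theorem 9]. The mechanism differs from those in [4, 5]: every predictor step size equals one, the safeguard is never called, and the iterates go to infinity inside the neighborhood.

Section 2 states the algorithms. Sections 3 and 4 treat the two sides of the threshold. Section 5 contains the examples for the published algorithm, and Sect. 6 concludes.

Indices run over $I=\{0,\dots,n-1\}$ and are read modulo $n$. The vector of ones is $e$, and $xs$ is the componentwise product. A positive definite matrix need not be symmetric. We also write

$$k=1+4\kappa,\qquad w=xs,\qquad \mu_g=\frac{x^Ts}{n},\qquad \langle w\rangle_J=\frac1n\sum_{i\in J}w_i,\qquad(\Pi x)_j=x_{j+1}.$$

## 2 Mehrotra-type predictor–corrector algorithm

The matrix $M$ is a $P_*(\kappa)$ matrix if, for every $u$, the negative terms $u_i(Mu)_i$ have total absolute value at most $k$ times the sum of the positive ones. For such $M$ and $x,s>0$, the linear systems below have unique solutions [1]. The iterates lie in

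$$N_\infty^-(\gamma)=\{(x,s)>0\mid s=Mx+q,\ xs\ge\gamma\mu_ge\}.$$

The predictor direction solves

$$M\Delta x^a=\Delta s^a,\qquad s\Delta x^a+x\Delta s^a=-xs.\tag{2}$$

Let $\alpha_a$ be the largest step size in $(0,1]$ that keeps $(x,s)$ nonnegative along this direction, and put $w^a=(x+\alpha_a\Delta x^a)(s+\alpha_a\Delta s^a)$. The corrector direction solves

$$M\Delta x=\Delta s,\qquad s\Delta x+x\Delta s=\sigma\mu_ge-xs-\alpha_a^2\Delta x^a\Delta s^a.\tag{3}$$

With $x(\alpha)=x+\alpha\Delta x$ and $s(\alpha)=s+\alpha\Delta s$, let

$$\alpha_c=\sup\{\alpha\in[0,1]\mid(x(\alpha),s(\alpha))\in N_\infty^-(\gamma)\}.\tag{4}$$

If the supremum is not attained, the limit point solves (1) and the algorithm stops.

**Algorithm 1**

Input: $\gamma\in(0,\frac1{4\kappa+5})$, $\vartheta\in[0.3,0.35]$, $\varepsilon>0$, a point $(x^0,s^0)\in N_\infty^-(\gamma)$, and a rule for the bound $\bar\alpha$.

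While $x^Ts\ge\varepsilon$:

1. Solve (2) and compute $\alpha_a$.
2. (Mehrotra step.) If $\alpha_a\ge\vartheta$, solve (3) with $\sigma=(\langle w^a\rangle_I/\mu_g)^3$ and compute $\alpha_c$.
3. (Safeguard step.) If $\alpha_a<\vartheta$ or $\alpha_c<\alpha_0$, solve (3) with $\sigma=\gamma/(1-\gamma)$ and compute $\alpha_c$.
4. Move to $(x(\alpha),s(\alpha))$, where $\alpha=\min\{\alpha_c,\bar\alpha\}$.

Here $\alpha_0=\frac{7\gamma}{16pn}$ and $p=\frac{14\kappa+11}{16}\sqrt{k(k+1)}$. Since $0.97<p<k^2$,

$$\frac{7\gamma}{16k^2n}<\alpha_0<\gamma.\tag{5}$$

The algorithm printed in [8] has $\vartheta=0.3$ and

$$\bar\alpha=\frac{8\,(1-2\gamma-(1-\gamma)\kappa\alpha_a^2)}{(14\kappa+11)(1-\gamma)}.\tag{6}$$

We compare this with the rule

$$\bar\alpha=\frac{c\sqrt\gamma}{\sigma},\tag{7}$$

read as $+\infty$ if $\sigma=0$. Rule (7) does not involve $\kappa$, and it permits full steps when $\sigma$ is small.

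**Algorithm 2** is the classical long-step method (see [9] for linear programming) with the bound (7). It fixes $\sigma\in(0,1)$, solves (3) without the last term, and takes the step $\min\{\alpha_c,\bar\alpha\}$.

Put $\beta_i=1+\alpha_a^2\Delta x_i^a\Delta s_i^a/w_i$ for Algorithm 1, and $\beta_i=1$ for Algorithm 2. In both cases the Newton equation gives

$$b_i:=x_i(\alpha)s_i+s_i(\alpha)x_i=(2-\alpha\beta_i)w_i+\alpha\sigma\mu_g.\tag{8}$$

## 3 Complexity analysis

In this section $M$ is a $P_*(\kappa)$ matrix, $1\le c<2$, $\gamma\le0.01$, and rule (7) is used. When one iteration is analyzed, we scale so that $\mu_g=1$. The first lemma restates standard predictor estimates [5, 8].

**Lemma 1** *In Algorithm 1,*

$$0\le w_i^a=(\beta_i-\alpha_a)w_i\le(1-\alpha_a/2)^2w_i,\qquad\alpha_a\le\beta_i\le1+\alpha_a^2/4.$$

*Moreover, for every $J\subseteq I$,*

$$\langle\beta w\rangle_J\ge\max\{\alpha_a\langle w\rangle_J,\ \langle w\rangle_J-k\alpha_a^2/4\}.$$

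*Proof* By (2), $w_i^a=(1-\alpha_a)w_i+\alpha_a^2\Delta x_i^a\Delta s_i^a$ and $\Delta x_i^a\Delta s_i^a\le w_i/4$. This gives the first assertions. The positive products $\Delta x_i^a\Delta s_i^a$ sum to at most $n/4$, so the negative ones sum to at least $-kn/4$. This gives the last one. □

**Lemma 2** *Both algorithms keep their iterates in $N_\infty^-(\gamma)$. The step size is at least $\frac{7\gamma}{16k^2n}$ in a Mehrotra step, at least $\frac{\gamma}{k^{3/2}n}$ in a safeguard step, and at least $\frac{\sigma\gamma}{2kn}$ in Algorithm 2.*

*Proof* Put $d_i=1+\langle\beta w\rangle_I-\beta_i$. In Algorithm 2, $d_i=1$. In Algorithm 1, Lemma 1 gives

$$d_i\ge\max\left\{\tfrac34\alpha_a,\ 1-\tfrac k2\alpha_a^2\right\}\ge\frac1{2\sqrt k},$$

as is seen by comparing $\alpha_a$ with $k^{-1/2}$.

Suppose that $\bar\alpha<\alpha_c$. Then $\sigma>\sqrt\gamma\ge\gamma/(1-\gamma)$, so (8) at $\alpha=\alpha_c$ yields $b_i-\gamma\langle b\rangle_I\ge\alpha_c\gamma d_i\ge0$. Writing $w(\alpha)=x(\alpha)s(\alpha)$, we have

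$$w(t\alpha_c)=(1-t)^2w+t(1-t)b+t^2w(\alpha_c),\qquad0\le t\le1.$$

Hence the whole segment lies in $N_\infty^-(\gamma)$. This proves the first assertion.

Since $\bar\alpha\ge\sqrt\gamma$, it remains to bound $\alpha_c$. For a Mehrotra step, use (5).

In a safeguard step, $|\sigma-\beta_iw_i|\le\frac54w_i$, and so $\Delta x_i\Delta s_i\le\frac25w_i$. Consequently $\Delta x^T\Delta s\le\frac25n$ and $\Delta x_i\Delta s_i\ge-\frac25kn$. For $0\le\alpha\le\gamma/(k^{3/2}n)$ we obtain $w_i(\alpha)\ge\gamma(1-2\alpha)>0$ and

$$w_i(\alpha)-\gamma\mu_g(\alpha)\ge\alpha\gamma d_i-\tfrac12\alpha^2kn\ge0.$$

In Algorithm 2, $\Delta x_i\Delta s_i\le\frac14(\sigma^2/\gamma+w_i)$, so the positive products sum to at most $n/(2\gamma)$. For $0\le\alpha\le\sigma\gamma/(2kn)$ we obtain in the same way $w_i(\alpha)>0$ and

$$w_i(\alpha)-\gamma\mu_g(\alpha)\ge\alpha\sigma/2-\alpha^2kn/\gamma\ge0.\qquad\square$$

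For $0<\eta\le\frac12$, define the potential function

$$\Phi(w)=\max_{J\subseteq I}\frac{\langle w\rangle_J}{D_J},\qquad D_J=\eta+(1-\eta)\frac{|J|}n.$$

It is positively homogeneous, and

$$\mu_g\le\Phi(w)\le\mu_g/\eta.\tag{9}$$

A small product can jump to about $c^2\mu_g/4$ in one step. The next lemma shows that such jumps do not obstruct a decrease of $\Phi$. Let $w^+=w(\alpha)$ be the new vector of products, and put

$$\chi=\frac{(c/2+\sqrt\gamma)^2}{1-\eta}.$$

**Lemma 3** *Let $J$ attain the maximum in $\Phi(w^+)$. Then either $\Phi(w^+)\le\chi\Phi(w)$, or*

$$w_i^+\le(1-\alpha\beta_i/2)^2w_i+\alpha\sigma(1-\alpha\beta_i/2+\sqrt\gamma)\qquad\text{for all }i\in J.\tag{10}$$

*Proof* Comparing $J$ with $J\setminus\{i\}$ gives $w_i^+\ge(1-\eta)\Phi(w^+)$ for $i\in J$. By the definition of $b_i$, we also have $4w_iw_i^+\le b_i^2$.

Suppose that $w_i\le c^2/4$ for some $i\in J$. Then (7) and (8) give

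$$\sqrt{w_i^+}\le\sqrt{w_i}+\frac{c\sqrt\gamma}{2\sqrt{w_i}}\le\frac c2+\sqrt\gamma.$$

The last inequality holds because the convex function $v+c\sqrt\gamma/(2v)$ equals $c/2+\sqrt\gamma$ at both ends of $[\sqrt\gamma,c/2]$. Hence $\Phi(w^+)\le\chi\le\chi\Phi(w)$.

Otherwise $\alpha\sigma/(4w_i)\le\sqrt\gamma$ for all $i\in J$, and expanding $b_i^2/(4w_i)$ gives (10). □

**Theorem 4** *Suppose that $\gamma\le\eta/9$, $\chi<1$, and*

$$\delta:=\vartheta-(1+2\sqrt\gamma)\left(1-\frac\vartheta2\right)^6\frac{1-\sqrt\eta}{1+\sqrt\eta}>0.$$

*Let $\delta_0=\min\{1-\chi,\delta/3,\sqrt\eta/4\}$ and $\varepsilon\le(x^0)^Ts^0$. Then Algorithm 1 with rule (7) stops after at most*

$$\left\lceil\frac{k^2n}{\delta_0\gamma}\log\frac{(x^0)^Ts^0}{\eta\varepsilon}\right\rceil$$

*iterations.*

*Proof* By (9), it suffices to show that every iteration satisfies

$$\Phi(w^+)\le\left(1-\frac{\delta_0\gamma}{k^2n}\right)\Phi(w).\tag{11}$$

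By Lemma 3 we may assume (10). Write $\Phi=\Phi(w)$, $D=D_J$, $f=|J|/n$, $W=\langle w\rangle_J$ and $W^+=\langle w^+\rangle_J$. Then $\Phi\ge1$, $W\le\Phi D$, $\max\{f,\eta\}\le D$ and $\Phi(w^+)=W^+/D$.

*Mehrotra step.* Put $\omega=1-\alpha\vartheta/4\ge0.9$, $h=(1-\vartheta/2)^2\le0.7225$ and $Y=\langle w^a\rangle_J$. We have

$$(1-\alpha\beta_i/2)^2=1-\alpha\omega\vartheta-\alpha(\beta_i-\vartheta)\left(1-\frac{\alpha(\beta_i+\vartheta)}4\right).$$

By Lemma 1, the last factor is at least $0.6$, and $(\beta_i-\vartheta)w_i\ge w_i^a$. Summing (10) gives

$$W^+\le(1-\alpha\omega\vartheta)W-0.6\alpha Y+\alpha(\omega+\sqrt\gamma)f\sigma.$$

Lemma 1 also gives

$$\sigma=\langle w^a\rangle_I^3\le h^2\bigl(Y+h(1-W)\bigr).$$

Since $(\omega+\sqrt\gamma)h^2\le1.1\cdot0.7225^2<0.6$, the terms in $Y$ can be dropped:

$$W^+\le(1-\alpha\omega\vartheta)W+\alpha(\omega+\sqrt\gamma)h^3f(1-W).$$

The right-hand side increases with $W$, because $0.35+1.1h^3<1$. Replace $W$ by $\Phi D$, and use $1-\Phi D\le\Phi(1-D)$ together with

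$$\frac{f(1-D)}D=\frac{1+\eta-D-\eta/D}{1-\eta}\le\frac{1-\sqrt\eta}{1+\sqrt\eta}.$$

As $\omega+\sqrt\gamma\le\omega(1+2\sqrt\gamma)$, we get $\Phi(w^+)\le(1-\alpha\omega\delta)\Phi$. Now (11) follows from Lemma 2.

*Safeguard step.* Here $(1-\alpha\beta_i/2)^2\le1-\frac23\alpha\beta_i$ and $\sigma(1+\sqrt\gamma)\le\frac{10}9\gamma$. Thus

$$W^+\le W-\tfrac23\alpha\langle\beta w\rangle_J+\tfrac{10}9\alpha\gamma D.$$

Let $\nu=\sqrt{\eta/k}$, so that $\frac23\nu<\frac12$. If $\alpha_a\ge\nu$, Lemma 1 bounds the sum of the first two terms by $(1-\frac23\alpha\nu)\Phi D$. If $\alpha_a<\nu$, it bounds this sum by

$$(1-\tfrac23\alpha)W+\tfrac16\alpha\eta\le(1-\tfrac12\alpha)\Phi D\le(1-\tfrac23\alpha\nu)\Phi D.$$

Since $\gamma<1/k$, we have $\gamma\le\sqrt{\gamma/k}\le\nu/3$. Hence $\Phi(w^+)\le(1-\alpha\nu/4)\Phi$, and Lemma 2 again gives (11). □

**Corollary 5** *Let $\varepsilon\le\frac12(x^0)^Ts^0$. Algorithm 1 with rule (7) stops after*

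$$O\left((1+\kappa)^2\gamma^{-1}n\log\frac{(x^0)^Ts^0}\varepsilon\right)$$

*iterations, with a constant depending only on $c$, in each of the following cases:*

1. *$\vartheta=0.35$, $1\le c<2$ and $\gamma\le\gamma_0(c)$, for some $\gamma_0(c)>0$;*
2. *$\vartheta=0.3$, $1\le c\le1.98$ and $\gamma\le10^{-6}$;*
3. *$\vartheta=0.3$, $1\le c\le1.7$ and $\gamma\le0.01$.*

*Proof* Note that $0.825^6<0.316$ and $0.85^6<0.378$. In case 1, take $\eta=\frac12(1-c^2/4)$ and choose $\gamma_0$ small enough for Theorem 4. In case 2, take $\eta=0.13^2$. Then $\chi\le0.991^2/0.9831<1$ and $\delta>0.008$. In case 3, take $\eta=0.09$. Then $\chi\le0.9025/0.91$ and $\delta>0.05$. □

**Theorem 6** *Let $0<\sigma<1$, $1\le c<2$ and $\varepsilon\le\frac12(x^0)^Ts^0$. There is $\gamma_0(c,\sigma)>0$ such that, for $\gamma\le\gamma_0$, Algorithm 2 stops after $O((1+\kappa)\gamma^{-1}n\log\frac{(x^0)^Ts^0}\varepsilon)$ iterations. The constant depends only on $c$ and $\sigma$.*

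*Proof* Take $\eta=\frac12(1-c^2/4)$, and choose $\gamma_0$ so that $\chi<1$ and $(1+2\sqrt{\gamma_0})\sigma<1$. Use the notation of the proof of Theorem 4, now with $\omega=1-\alpha/4$. If (10) holds, then

$$W^+\le(1-\alpha\omega)W+\alpha\omega(1+2\sqrt\gamma)\sigma f\le\left[1-\tfrac34\alpha\bigl(1-(1+2\sqrt\gamma)\sigma\bigr)\right]\Phi D.$$

The result follows from Lemmas 2 and 3 and (9). □

## 4 Divergence analysis

If $q=0$, the solution of (2) is $-\frac12(x,s)$. Hence $\alpha_a=1$, and a Mehrotra step has $\sigma=\frac1{64}$ and $\beta_i=\frac54$. From now on, formulas for $q=0$ use the scalar pair $(\sigma,\beta)=(\frac1{64},\frac54)$ for Algorithm 1, and $(\sigma,1)$ for Algorithm 2.

We look for an iteration that shifts the coordinates cyclically and enlarges them. Let $M=K$ be circulant, so that $K\Pi=\Pi K$, and let $q=0$. Suppose that $s=Kx$, $s'=Kx'$ and

$$x'_{j+1}s_j+s'_{j+1}x_j=Ax_js_j+T\qquad(j\in I)\tag{12}$$

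for some $A,T>0$. Define

$$\tau=\frac T{\sigma\mu_g},\qquad\rho=\frac2{A+\beta\tau},\qquad\alpha_*=\rho\tau.\tag{13}$$

Then $\rho A=2-\alpha_*\beta$ and $\rho T=\alpha_*\sigma\mu_g$. By (8) and the uniqueness of the Newton direction,

$$(x(\alpha_*),s(\alpha_*))=\rho(\Pi x',\Pi s').\tag{14}$$

**Lemma 7** *Let $K$ be a positive definite circulant matrix. Let $x>0$ and $s=Kx>0$ satisfy (12) with $(x',s')=(x,s)$. Let $\bar\alpha$ be given by (6) or (7), and suppose that*

- *$x_{n-1}s_{n-1}=\gamma\mu_g<x_js_j$ for $j\ne n-1$;*
- *$\rho x_{n-1}>x_{n-2}$ and $\rho s_{n-1}<s_{n-2}$;*
- *$\rho>1$ and $\gamma<\alpha_*<\min\{1,\bar\alpha\}$.*

*For $q=0$, the iterates starting at $(x,s)$ are $\rho^\ell(\Pi^\ell x,\Pi^\ell s)$. For every $q\in\mathbb R^n$, there is a starting point in $N_\infty^-(\gamma)$ from which each iteration multiplies the gap by at least $\rho$. In Algorithm 1, all these iterations are Mehrotra steps with $\alpha_a=1$.*

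*Proof* Let $q=0$ and $i=n-2$. By (14), the step $\alpha_*$ leads to a point of $N_\infty^-(\gamma)$, and $\Delta x_i\Delta s_i<0$. Since $\Delta x^T\Delta s\ge0$, the quadratic $\varphi(\alpha)=w_i(\alpha)-\gamma\mu_g(\alpha)$ is strictly concave. It satisfies $\varphi(0)>0=\varphi(\alpha_*)$, so it is negative beyond the simple root $\alpha_*$. Thus $\alpha_c=\alpha_*$. By (5) and the hypotheses, this step is neither rejected nor truncated. The iteration commutes with scaling and with $\Pi$, which proves the first assertion.

Now perturb $x$ to $x+u$, and let $q$ be small. The predictor step size remains one, and the direction depends smoothly on $(u,q)$. The strict inequalities and the simple root persist. Hence the next iterate is a smooth function $F(x+u,q)$. It lies in $N_\infty^-(\gamma)$, even if the perturbed point is slightly outside.

Write $x^\ell=\rho^\ell\Pi^\ell(x+u_\ell)$. The iteration becomes

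$$u_{\ell+1}=G(u_\ell,\rho^{-\ell}\Pi^{-\ell}q),\qquad G(u,q)=\rho^{-1}\Pi^{-1}F(x+u,q)-x,\tag{15}$$

with $G(0,0)=0$. We solve (15) by the Lyapunov–Perron method.

Let $L=D_uG(0,0)$, and choose $r\in(1/\rho,1)$ different from the moduli of its eigenvalues. Consider the Banach space of sequences with norm $\sup_\ell r^{-\ell}\|u_\ell\|$. On this space (15) is a continuously differentiable equation near $(u,q)=(0,0)$, with linear part $u\mapsto(u_{\ell+1}-Lu_\ell)_\ell$. This operator has the bounded right inverse

$$u_\ell=\sum_{j<\ell}L^{\ell-1-j}P_-g_j-\sum_{j\ge\ell}L^{\ell-1-j}P_+g_j.$$

Here $P_-$ and $P_+$ are the spectral projections for eigenvalues of modulus below and above $r$, and negative powers are taken on the range of $P_+$.

By the implicit function theorem, (15) has a solution for every small $q$, and its norm tends to zero with $q$. Successive gaps then have ratio close to $\rho^2>\rho$. Start the algorithm at $x^1$. Scaling $q$ and the starting point together gives the result for every $q$. □

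The next lemma uses the standard relation between bisymmetric LCPs and quadratic programs [10]. If $H$ is symmetric positive definite, the equations

$$s^{(1)}=Hx^{(1)}+Cs^{(2)}+q^{(1)},\qquad x^{(2)}=-C^Tx^{(1)}+Hs^{(2)}+q^{(2)}\tag{16}$$

describe, after solving for $(s^{(1)},s^{(2)})$, an LCP with the symmetric positive definite matrix

$$\begin{pmatrix}H+CH^{-1}C^T&CH^{-1}\\H^{-1}C^T&H^{-1}\end{pmatrix}.$$

**Lemma 8** *Every run in Lemma 7 is reproduced, with the same step sizes and twice the gap, on an LCP of order $2n$ with a symmetric positive definite matrix. If $q=e$, the solution of that LCP is strictly complementary.*

*Proof* In (16), let $H$ and $C$ be the symmetric and skew-symmetric parts of $K$, and let $q^{(1)}=q^{(2)}=q$. The substitution $x^{(1)}=s^{(2)}=x$, $x^{(2)}=s^{(1)}=s$ preserves feasibility and duplicates all products. By uniqueness, it also maps the search directions to the search directions. Thus $\alpha_a$, $\sigma$, $\alpha_c$ and $\bar\alpha$ are unchanged, while $\alpha_0$ is halved. For $q=e$, the solution is the image of $(x,s)=(0,e)$. □

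**Theorem 9** *Let $c>2$, and consider Algorithm 1 with rule (7), or Algorithm 2 with a fixed $\sigma\in(0,1)$. There are $n$, $\gamma_0>0$ and $\rho_0>1$ with the following property. For every $\gamma\le\gamma_0$ there is a positive definite $M\in\mathbb R^{n\times n}$ such that, for every $q$, some starting point in $N_\infty^-(\gamma)$ gives*

$$(x^{\ell+1})^Ts^{\ell+1}\ge\rho_0(x^\ell)^Ts^\ell\qquad\text{for all }\ell\ge0.$$

*The same growth occurs on a strictly convex quadratic program in $2n$ variables with a strictly complementary solution.*

*Proof* Choose an integer $m\ge1$ and $\zeta\in(\frac12,1)$ with $c^2\zeta(1-\zeta)\frac m{m+2}>1$. Put $n=m+2$. For $\lambda<1$ close to one,

$$2\zeta\lambda^m>1,\qquad c^2\lambda^2\zeta(1-\zeta)\mu_0>1,\qquad\text{where }\mu_0=\frac1n\sum_{j<m}\lambda^{2j}.\tag{17}$$

Let $A=2\lambda$, and let $T>0$ be small. Define $v_0=1$ and $v_{j+1}=\lambda v_j+T/(2v_j)$, and put

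$$(x_j,s_j)=\begin{cases}(v_j,\ v_j),&0\le j<m,\\(\xi,\ 2v_m-\xi),&j=m,\\\left(\zeta T,\ \dfrac{(1-\zeta)T}{1-2\lambda\zeta T}\right),&j=m+1.\end{cases}$$

Substitution shows that (12), with $(x',s')=(x,s)$, holds for $j\ne m$. For $j=m$ it reads

$$\zeta T(2v_m-\xi)+s_{m+1}\xi=2\lambda\xi(2v_m-\xi)+T.$$

By the implicit function theorem at $(T,\xi)=(0,0)$, this has a smooth solution

$$\xi=\frac{2\zeta\lambda^m-1}{4\lambda^{m+1}}\,T+O(T^2)>0.$$

Next we construct the matrix. For $z^n=1$, write $\hat x(z)=\sum_jx_jz^j$. At $T=0$ we have $\hat x=U-\lambda^mz^m$ and $\hat s=U+\lambda^mz^m$, where

$$U=\sum_{j=0}^m(\lambda z)^j=\frac{1-\lambda^{m+1}\bar z}{1-\lambda z}.$$

The numbers $1-\lambda^{m+1}\bar z$ and $\lambda^m-\lambda^{m+1}\bar z$ have the same imaginary part and positive real parts, and the first real part is larger. Hence $|U|>\lambda^m$, and

$$\operatorname{Re}\bigl(\hat s\,\overline{\hat x}\bigr)=|U|^2-\lambda^{2m}>0.$$

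The real part stays positive for small $T$. The circulant matrix $K$ with Fourier multipliers $\hat s(z)/\hat x(z)$ is therefore real and positive definite, and $Kx=s$.

Put $\gamma(T)=x_{m+1}s_{m+1}/\mu_g$. As $T\to0$, (13) gives

$$\mu_g\to\mu_0,\qquad\rho\to\frac1\lambda,\qquad\alpha_*\sigma\sim\frac T{\lambda\mu_0},\qquad\gamma(T)\sim\frac{\zeta(1-\zeta)T^2}{\mu_0}.$$

By (17), $\gamma<\alpha_*<\min\{1,c\sqrt\gamma/\sigma\}$ for small $T$. The products $x_js_j$ have order $1$ for $j<m$, order $T$ for $j=m$, and order $T^2$ for $j=m+1$. Finally,

$$\frac{\rho x_{m+1}}{x_m}\to\frac{4\zeta\lambda^m}{2\zeta\lambda^m-1}>1,\qquad\frac{\rho s_{m+1}}{s_m}\to0.$$

Thus all hypotheses of Lemma 7 hold. The continuous function $\gamma(T)$ takes every sufficiently small positive value. Lemmas 7 and 8 complete the proof, with $\rho_0=\lambda^{-1/2}$. □

## 5 Examples for the published algorithm

In this section, the *published algorithm* is Algorithm 1 with $\vartheta=0.3$, $\kappa=0$ and rule (6). For $\gamma\le0.01$ it has $\bar\alpha>0.7$.

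The proof of [8, Theorem 9] applies the estimate $\Delta x^T\Delta s\le\frac{14\kappa+11}{16}x^Ts$ to Mehrotra steps. That estimate is established in [8, Corollary 6] only for safeguard steps. In a Mehrotra step, a product equal to $\gamma\mu_g$ can contribute about $\sigma^2\mu_g/(4\gamma)$. The analysis in [8] also replaces $\alpha_a$ by a lower bound. Here $\alpha_a$ is computed as in the printed algorithm.

**Theorem 10** *For every $\gamma\le10^{-6}$ there are a positive definite LCP of order 3 and a starting point in $N_\infty^-(\gamma)$ for which each iteration of the published algorithm multiplies the gap by more than $1.17$.*

*Proof* For real $t\ge9000$, let $q=0$ and

$$x=\begin{pmatrix}t\\1\\10\end{pmatrix},\qquad s=\begin{pmatrix}4t^2-98t+510\\6t^2-100t+24\\11t+306\end{pmatrix}.$$

Then (12) holds with $(x',s')=(x,s)$, $A=\frac32$ and $T=51t^2-839t+510$. Also

$$x^Ts=4t^3-92t^2+520t+3084,\qquad\frac{38}t<\frac T{\mu_g}<\frac{39}t.$$

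At a primitive cube root of unity,

$$\operatorname{Re}\bigl(\hat s\,\overline{\hat x}\bigr)=x^Ts-\tfrac12(Ax^Ts+3T)>0,$$

and $\hat s(1)\hat x(1)>0$. So the circulant matrix with $Kx=s$ exists and is positive definite.

By (13), $1.082<\rho<\frac43$ and $2432/t<\alpha_*<0.37$. The function $\gamma(t)=30(11t+306)/x^Ts$ is less than $1/t$, and $\gamma(9000)>10^{-6}$. It therefore takes every value in $(0,10^{-6}]$. The remaining hypotheses of Lemma 7 are immediate, and $\rho^2>1.17$. □

The last example shows that divergence can survive perturbations of both the data and the starting point.

**Theorem 11** *There are $\gamma_0>0$ and an open set $\mathcal M$ of positive definite $4\times4$ matrices, containing a symmetric matrix, with the following property. For all $M\in\mathcal M$, $q\in\mathbb R^4$ and $\gamma\le\gamma_0$, there is a nonempty open set of vectors $x^0$, with $(x^0,Mx^0+q)\in N_\infty^-(\gamma)$, from which the published algorithm more than doubles the gap at every iteration.*

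*Proof* For small $t$, put $y=(\frac6{35}+\frac{123}{140}t)^{1/2}$ and define the circulant matrix

$$(Kx)_j=\tfrac{49}{41}\left(x_j+\tfrac{20}{21}x_{j+2}+\tfrac{20}{21}y(x_{j-1}-x_{j+1})\right).$$

Its symmetric part is positive definite. Exchanging $x_j$ and $s_j$ for $j=1,3$ leaves the algorithm unchanged and puts the problem into the form (16). This exchange is a homeomorphism of the set of positive definite matrices, and for each matrix it acts bijectively on $q$. It therefore suffices to prove the divergence assertion for a neighborhood of $K$.

*Step 1: a fixed point on the boundary.* For $u=(u_1,u_2)$, let

$$X(u)=\left(1,\ y(1-u_1-\tfrac{21}{20}u_2),\ u_1,\ yu_2\right)^T.$$

The vector $S(u)=KX(u)$ has the entries

$$\begin{aligned}S_0&=1-t+\tfrac43u_1+\tfrac25u_2+O(|t|\|u\|),&S_1&=\tfrac73y(1-u_1-\tfrac1{20}u_2),\\S_2&=\tfrac43+t+u_1-\tfrac25u_2+O(|t|\|u\|),&S_3&=0.\end{aligned}$$

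In (12), substitute $x=X(u)$, $x'=X(u')$, $A=y(\frac{10}3+A_1)$ and $T=yT_1$. This gives four equations for $(u',A_1,T_1)$, which hold when all variables vanish. Their linearizations, for $j=0,1,2,3$, are

$$\begin{aligned}A_1+T_1&=-\tfrac{10}3u_1'-\tfrac76u_2'-\tfrac{28}9u_1-\tfrac{14}{15}u_2+\tfrac73t,\\\tfrac25A_1+T_1&=\tfrac{10}3u_1'-\tfrac25u_2'+\tfrac43u_1+\tfrac1{15}u_2-\tfrac{35}6t,\\u_2'&=\tfrac{10}3u_1+\tfrac34T_1,\\T_1&=u_2.\end{aligned}$$

These are uniquely solvable. Hence (12) defines a smooth map

$$u'=\begin{pmatrix}-3/5&33/1400\\10/3&3/4\end{pmatrix}u+\begin{pmatrix}29/20\\0\end{pmatrix}t+O(\|u\|^2+t^2).$$

The characteristic polynomial $z^2-\frac3{20}z-\frac{37}{70}$ is negative at $0$ and positive at $\pm1$. Both eigenvalues thus lie in $(-1,1)$. For small $t>0$, the map has a fixed point

$$u^*=\left(\tfrac{203}{180},\tfrac{406}{27}\right)t+O(t^2)>0,$$

at which its Jacobian has spectral radius less than one. At this point $T>0$. As $t\to0$, (13) gives $\alpha_*\to0$ and $\rho^2\to\frac{21}{10}$. Fix a small $t>0$ with $\alpha_*<\frac12$ and $\rho^2>2$. Put $x^*=X(u^*)$ and $s^*=S(u^*)$. All their entries are positive, except that $s_3^*=0$.

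*Step 2: a trapping set.* The matrix $\operatorname{diag}(s^*)+\operatorname{diag}(x^*)K$ is nonsingular, because $x^*>0$ and $K$ is positive definite. So the Mehrotra directions, formed with $\alpha_a=1$, are smooth in $(M,q,x)$ near $(K,0,x^*)$.

At strictly feasible points in this neighborhood, the predictor step size is indeed one. For entries other than $s_3$, this follows from $(\Delta x^a,\Delta s^a)\approx-\frac12(x^*,s^*)$. For $s_3$, it follows from

$$x_3(s_3+\Delta s_3^a)=-s_3\Delta x_3^a>0.$$

Let $\alpha_b$ be the step size at which $s_2(\alpha)$ vanishes. By (14), $\alpha_b$ is smooth and close to $\alpha_*$, and all other entries are positive at this step.

For $(M,q)=(K,0)$, consider the map

$$x\mapsto\Pi^{-1}x(\alpha_b)/x_3(\alpha_b)$$

near $x^*$ in the affine space $\{x_0=1\}$. It takes values in the plane $\{X(u)\}$, and on that plane it is the map of Step 1. Its Jacobian at $x^*$ therefore has spectral radius less than one. In a suitable norm, it maps a small closed ball $B$ about $x^*$ into the interior of $B$. Choose $B$ so small that, throughout $B$, we have $\alpha_*/2<\alpha_b<\frac12$ and $x_3(\alpha_b)>1$, and the step $\alpha_b$ more than doubles the gap.

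*Step 3: the actual iteration.* Fix a small $\delta>0$. For $x\in B$ and $(M,q)$ near $(K,0)$, all entries at step size $\alpha_b-\delta$ are bounded and bounded away from zero. Hence $\alpha_b-\delta\le\alpha_c\le\alpha_b$ for all small $\gamma$, uniformly. Neither the safeguard nor rule (6) changes this step.

By compactness, there are thus $r,\gamma_0>0$ with the following property. Suppose that $\|M-K\|_2<r$, $\|q\|_2<r$, $\gamma\le\gamma_0$, $x\in B$ and $(x,Mx+q)\in N_\infty^-(\gamma)$. Then the next iterate satisfies

$$\Pi^{-1}x^+/x_3^+\in B,\qquad x_3^+>1,\qquad(x^+)^Ts^+>2x^Ts.$$

Renormalizing replaces $M$ by $\Pi^{-1}M\Pi$ and $q$ by $\Pi^{-1}q/x_3^+$. Both still satisfy the assumptions, so the argument repeats indefinitely.

Finally, increase $x_3^*$ slightly to obtain an interior point $\tilde x$ of $B$ with $K\tilde x>0$. After reducing $r$ and $\gamma_0$, all points near $\tilde x$ give starting points in $N_\infty^-(\gamma)$ and can be rescaled into $B$. For arbitrary $q$, use points near a sufficiently large multiple of $\tilde x$. □

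## 6 Concluding remarks

For step size bounds of the form $\alpha\sigma\le c\sqrt\gamma$, the critical value of $c$ as $\gamma\to0$ is exactly 2 for Algorithm 1 with $\vartheta=0.35$ and for the long-step method with fixed centering. Convergence below this value holds for all $P_*(\kappa)$ LCPs, with $\gamma<1/(4\kappa+5)$ in Algorithm 1. Divergence above it already occurs for strictly convex quadratic programs.

Three cases are not settled here. The first is $c=2$. The second is the range $1.98<c<2$ for $\vartheta=0.3$. The third is whether the published rule (6) can diverge on a monotone LCP at $\gamma=0.01$, the value used in the experiments of [8]. At that value, Corollary 5 gives a polynomial bound once (6) is replaced by $\bar\alpha=0.17/\sigma$.
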